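# On fitting a Generalized Pareto distribution to a linear process with arbitrary innovations

Claude

*Autonomous unpublished manuscript*

**Abstract.** By the theorem of Balkema, de Haan and Pickands, excesses over a high threshold are approximately Generalized Pareto exactly when the marginal distribution lies in a max-domain of attraction. For independent data this condition suffices to estimate the parameters. For linear processes, known results also need a special innovation law, or mixing and anti-clustering conditions. We show that these extra assumptions can be dropped. If the innovations have a fractional moment and the coefficients are summable at a polynomial rate, the marginal condition alone makes the likelihood moment estimators consistent, in all three domains of attraction and for every intermediate sequence. For the whole class of causal ARMA processes, mixing or not, we obtain a weighted Gaussian approximation of the tail empirical process and asymptotic normality of the estimators. Outside the heavy-tailed case, the estimators and the sample maximum behave as for independent data, unless there are atoms or ties among the coefficients. An example shows that in the Gumbel domain no subpolynomial rate suffices for the underlying law of large numbers.

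**Keywords** Generalized Pareto distribution · Linear processes · Domain of attraction · Likelihood moment estimators · Tail empirical process · Extremal index

**Mathematics Subject Classification** 60G70 · 60F17 · 62G32 · 62M10

## 1 Introduction

Let $F$ be a distribution function with tail $\bar F=1-F$ and right endpoint $x^*$. It belongs to the domain of attraction of the extreme value distribution $G_\gamma(x)=\exp(-(1+\gamma x)^{-1/\gamma})$, $\gamma\in\mathbb R$, if and only if there is a positive function $\sigma^*$ such that, as $u\uparrow x^*$,

$$\frac{\bar F(u+x\sigma^*(u))}{\bar F(u)}\to\bar H_\gamma(x):=(1+\gamma x)^{-1/\gamma},\qquad 1+\gamma x>0. \tag{1.1}$$

This result of Balkema & de Haan (1974, [4]) and Pickands (1975, [22]) is the reason for fitting the Generalized Pareto distribution (GPD) $H_\gamma=1-\bar H_\gamma$ to threshold excesses. It concerns only the marginal distribution of the observations. When the observations come from a linear process, such as an ARMA process, the fit has been justified in two ways.

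The first way starts from the innovations. For regularly varying innovations, Resnick & Stărică proved consistency (1995, [23]) and asymptotic normality (1997, [24]) of Hill's estimator. Martig & Hüsler ([20], [21]) did the same for the likelihood moment estimators (LMEs) of Zhang (2007, [29]). Later developments can be found in Kulik & Soulier (2020, [17]) and Bai & Zhang ([3]). All of this concerns $\gamma>0$. For $\gamma\le0$, the extremes of linear processes have been treated one class of innovations at a time, notably by Rootzén (1986, [25]), Davis & Resnick (1988, [9]; 1991, [10]) and Klüppelberg & Lindner (2005, [16]). Scheffel et al. (2025, [27]) treat long memory, for smooth innovation densities and a restricted range of thresholds.

The second way uses the general theory of Drees (2000, [11]; 2003, [12]) and Rootzén (2009, [26]); see Carl et al. (2025, [7]) for GPD likelihoods. This theory is not confined to $\gamma>0$, but it assumes mixing and bounds on the clustering of exceedances. These were verified for heavy-tailed autoregressions in [12] and by Kulik et al. (2019, [18]), and [20] asks for an extension to all ARMA processes. Without smoothness of the innovations, however, even an AR(1) process need not be strongly mixing (Andrews 1984, [2]).

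In this paper we start from (1.1) for the marginal distribution and assume nothing about the innovations beyond a fractional moment. The main observation is that, for a causal linear process, (1.1) by itself limits the clustering of exceedances. It implies

$$P(X_h>u\mid X_0>u)\le C\big(\bar F(u)+\rho_h^K\big)$$

uniformly in the threshold and the lag. Here $\rho_h$ measures the coefficients from lag $h$ on, and $K$ can be arbitrarily close to $1/|\gamma|$.

Section 2 fixes the assumptions. In section 3 we prove this inequality and deduce consistency of the LMEs for every real $\gamma$. Section 4 gives the weighted Gaussian approximation and asymptotic normality for ARMA processes. In section 5 we show that for $\gamma\le0$ the serial dependence typically disappears from the limits. Section 6 shows that our rate condition is sharp in the Gumbel domain, and section 7 lists what remains open.

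## 2 Fitting a Generalized Pareto distribution for a linear process with arbitrary innovations

Let $\{Z_t\}_{t\in\mathbb Z}$ be iid and non-degenerate, let $c_0\ne0$, and consider

$$X_t=\sum_{j=0}^\infty c_jZ_{t-j}. \tag{A.1}$$

We fit the GPD to $V_t=\varphi(X_t)$, where either $\varphi(x)=x$ or, as in [20], $\varphi(x)=|x|$. In both cases $\varphi$ is subadditive, positively homogeneous and 1-Lipschitz. From now on $F$ is the distribution function of $V_t$, and we assume that

$$F\text{ satisfies (1.1) for some }\gamma\in\mathbb R. \tag{A.2}$$

We also assume that, for some $\delta\in(0,1]$ with $\delta\gamma<1$ and some $\kappa>\max(0,-\gamma)$,

$$E|Z_0|^\delta<\infty\qquad\text{and}\qquad\rho_m:=\Big(\sum_{j\ge m}|c_j|^\delta\Big)^{1/\delta}=O(m^{-\kappa}). \tag{A.3}$$

We refer to (A.1)–(A.3) as the **Basic Assumptions**.

For $\gamma=0$ and integrable innovations, (A.3) holds whenever $c_j=O(j^{-d})$ with $d>1$. For a causal ARMA process it only asks for a finite moment of some positive order. If in addition $V_t=|X_t|$, even this follows from (A.2), by (3.3) below.

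Put $b(t)=\inf\{y:\bar F(y)\le1/t\}$. We use the following standard consequences of (A.2) ([13], sections 1.1, 1.2 and B.2). Expressions in $\gamma$ are read as limits when $\gamma=0$. There is a regularly varying function $\sigma$ of index $\gamma$ such that, as $t\to\infty$,

$$\frac{b(tx)-b(t)}{\sigma(t)}\to\frac{x^\gamma-1}{\gamma},\qquad t\bar F\big(b(t)+x\sigma(t)\big)\to\bar H_\gamma(x), \tag{2.1}$$

and we may take $\sigma^*(u)=\sigma(1/\bar F(u))$. If $x^*=\infty$, then $\gamma\ge0$, $b$ is regularly varying with index $\gamma$, and $\bar F(yu)/\bar F(u)\to y^{-1/\gamma}$ for $y>1$; this limit is $0$ for $\gamma=0$. If $x^*<\infty$, then $\gamma\le0$ and $\sigma(t)\to0$. For $\gamma>0$ we have $\sigma^*(u)\sim\gamma u$, and for $\gamma<0$ we have $(x^*-b(t))/\sigma(t)\to-1/\gamma$.

Let $V_{n,1}\le\dots\le V_{n,n}$ be the order statistics and $Y_i=V_{n,n-i+1}-V_{n,n-k}$, $1\le i\le k$, the excesses. Fix $r<0$ and write $\ell_\theta(y)=\theta^{-1}\log(1+\theta y)$, with $\ell_0(y)=y$. Zhang's equations for $\theta>-1/Y_1$ and $s>0$ are

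$$\frac1k\sum_{i=1}^k\ell_\theta(Y_i)=s,\qquad\frac1k\sum_{i=1}^k\exp\Big(\frac{r\,\ell_\theta(Y_i)}{s}\Big)=\frac1{1-r}. \tag{2.2}$$

Their solution defines $\hat\gamma_{LME}=\theta s$ and $\hat\sigma_{LME}=s$. Rescaling the excesses rescales $\hat\sigma_{LME}$ and leaves $\hat\gamma_{LME}$ unchanged. Eliminating $s$ gives the equation $\psi(\theta,\mu)=0$, where $\mu$ is the empirical law of the excesses and

$$\psi(\theta,\mu):=\int\exp\Big(\frac{r\,\ell_\theta(y)}{\int\ell_\theta\,d\mu}\Big)\mu(dy)-\frac1{1-r}.$$

## 3 Consistency

The Basic Assumptions hold throughout sections 3 to 5. The threshold $u<x^*$ is always close to $x^*$, and

$$p:=\bar F(u),\qquad v:=\begin{cases}u,&x^*=\infty,\\1,&x^*<\infty.\end{cases}$$

We call $K>0$ *admissible* if $K|\gamma|<1$ and, in case $x^*=\infty$, also $K\ge\delta$. Positive constants $C$ and $c$ may change from line to line, but never depend on thresholds, lags or sample sizes.

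The first lemma says that lowering the threshold can increase the tail probability by a large factor only if the result is still polynomially small in the distance moved.

**Lemma 1.** *Let $K$ be admissible. Then:*

(a) $\bar F(u-s)\le C\big(p+(s/v)^K\big)$ *for all $s\ge0$;*

(b) $\sigma^*(u)/v\ge p^{1/K}$;

(c) *if $x^*=\infty$, then $\bar F(uy)\le Cp\,y^{-K}$ for all $y\ge1$.*

*Proof.* Let $w=b$ if $x^*=\infty$, and $w=1$ otherwise. Then $\sigma/w$ is regularly varying with index $\min(\gamma,0)>-1/K$. Since $u\le b(2/p)$, this gives (b). By (2.1) it also gives a $t_0>1$ such that $w(t_0)>0$ and

$$\frac{b(4t)-b(2t)}{w(4t)}\ge t^{-1/K},\qquad t\ge t_0.$$

For (a), put $q=\min(\bar F(u-s),1/t_0)$ and $t=1/q$, so that $\bar F(u-s)\le t_0q$. If $q\le4p$, we are done. Otherwise $b(4t)\le u$ and $u-s\le b(2t)$. For either kind of endpoint this implies

$$\frac sv\ge\frac{b(4t)-b(2t)}{w(4t)}\ge q^{1/K},$$

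which proves (a). Part (c) follows by iterating $\bar F(2u)\le2^{-K}\bar F(u)$. ∎

Let $\mathcal F_t$ be generated by $\{Z_s\}_{s\le t}$. Write $X_0=A_m+R_m$ with $A_m=\sum_{j<m}c_jZ_{-j}$, and define

$$R_m^*:=\sum_{j\ge m}\varphi(c_jZ_{-j})^+,\qquad Q_m:=P(V_0>u\mid\mathcal F_{-m}).$$

Subadditivity gives $V_0\le\varphi(A_m)+R_m^*$.

**Lemma 2.** *Let $K$ be admissible. For all $m\ge0$ and every event $B$ with $P(B)\le p$,*

$$E\big[(R_m^*/v)^K\mathbf 1_B\big]\le C\rho_m^K\,p. \tag{3.1}$$

*Moreover,*

$$P(V_0>u,\,V_m>u)+EQ_m^2\le Cp\,\big(p+\rho_m^K\big). \tag{3.2}$$

*Proof.* For each sign that occurs among the non-zero coefficients, fix one coefficient $c_i$ of that sign. Choose $M$ with $P(|X_0-c_iZ_{-i}|\le M)\ge1/2$. By independence,

$$P\big(\varphi(c_iZ_0)>x+M\big)\le2\bar F(x),\qquad x\in\mathbb R. \tag{3.3}$$

For $c_j\ne0$ write $\varphi(c_jZ_{-j})^+=|c_j|T_j$. The law of $T_j$ depends only on the sign of $c_j$.

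If $x^*<\infty$, then (3.3) shows that the $T_j$ are uniformly bounded. Hence $R_m^*\le C\rho_m$, and (3.1) follows.

If $x^*=\infty$, apply (3.3) and Lemma 1(c) with an admissible $K'>K$. There is a constant $C_1$ such that $P(T_j>C_1uy)\le Cp\,y^{-K'}$ for $y\ge1$. Therefore

$$E[T_j^K\mathbf 1_B]\le(C_1u)^Kp+E\big[T_j^K\mathbf 1\{T_j>C_1u\}\big]\le Cu^Kp.$$

Now (3.1) follows from Minkowski's inequality if $K\ge1$, and from the subadditivity of $x^K$ if $\delta\le K<1$.

Since $E|R_m|^\delta\le\rho_m^\delta E|Z_0|^\delta$, there is an $M'$ with $P(|R_m|\le M'\rho_m)\ge1/2$ for all $m$. Thus $P(\varphi(A_m)>x)\le2\bar F(x-M'\rho_m)$. As $A_m$ is independent of $\mathcal F_{-m}$, Lemma 1(a) gives

$$Q_m\le2\bar F(u-R_m^*-M'\rho_m)\le C\big(p+(R_m^*/v)^K+\rho_m^K\big).$$

By (3.1), $E[Q_m\mathbf 1_B]\le Cp(p+\rho_m^K)$. The choices $B=\{V_{-m}>u\}$ and $B=\{V_0>u\}$ give the two terms in (3.2). ∎

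For $\gamma\le0$, condition (A.3) allows us to fix an admissible $K$ and a number $\beta$ with

$$\frac1{K\kappa}<\beta<1;\qquad\text{in particular}\quad\sum_m\rho_m^K<\infty. \tag{3.4}$$

With light tails, an exceedance may involve an unbounded number of innovations. The next lemma shows that $o(1/p)$ of them are enough.

**Lemma 3.** *Let $m=m(u)\to\infty$ if $\gamma>0$, and $m=\lceil p^{-\beta}\rceil$ if $\gamma\le0$. Then $\{V_0>u\}$ differs from an event determined by $Z_0,\dots,Z_{1-m}$ on a set of probability $o(p)$.*

*Proof.* Write $\sigma^*=\sigma^*(u)$. We have $\rho_mv/\sigma^*\to0$: for $\gamma>0$ because $\sigma^*\sim\gamma u$, and for $\gamma\le0$ by Lemma 1(b) and (3.4). For small $\varepsilon>0$ let $B_\varepsilon=\{\varphi(A_m)>u-\varepsilon\sigma^*\}$. By (3.1),

$$P(\{V_0>u\}\setminus B_\varepsilon)\le P(V_0>u,\ R_m^*>\varepsilon\sigma^*)=o(p).$$

On the other hand,

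$$P(B_\varepsilon)\,P(|R_m|\le\varepsilon\sigma^*)\le\bar F(u-2\varepsilon\sigma^*),$$

and the second factor on the left tends to one. So the symmetric difference has probability at most $(\bar H_\gamma(-2\varepsilon)-1+o(1))\,p$. Let $\varepsilon\downarrow0$. ∎

**Theorem 1.** *Let the Basic Assumptions hold.*

(a) *If $u_n\to x^*$ and $n\bar F(u_n)\to\infty$, then*

$$\frac1{n\bar F(u_n)}\sum_{t=1}^n\mathbf 1\{V_t>u_n\}\xrightarrow{P}1.$$

(b) *Let $r<0$ and $n,k,n/k\to\infty$. With probability tending to one, (2.2) has exactly one solution, and*

$$\Big(\hat\gamma_{LME},\ \frac{\hat\sigma_{LME}}{\sigma(n/k)},\ \frac{V_{n,n-k}-b(n/k)}{\sigma(n/k)}\Big)\xrightarrow{P}(\gamma,1,0).$$

*Proof.* (a) Put $p=\bar F(u_n)$. Take $m=\lceil\sqrt{np}\rceil$ if $\gamma>0$ and $m=\lceil p^{-\beta}\rceil$ if $\gamma\le0$. Cut the time axis into blocks of length $m$, and let $S_i$ count the exceedances in block $i$. Since $m=o(n)$, an incomplete block can be neglected.

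If $\gamma>0$, we use the trivial bound $ES_i^2\le m^2p$. If $\gamma\le0$, then (3.2) and (3.4) give $ES_i^2\le Cmp$. In both cases $(n/m)ES_i^2=o((np)^2)$.

Let $\tilde S_i$ be the conditional expectation of $S_i$ given the innovations in blocks $i-1$ and $i$. Lemma 3 gives $E|S_i-\tilde S_i|=o(mp)$. The $\tilde S_i$ are 1-dependent, have mean $mp$, and satisfy $E\tilde S_i^2\le ES_i^2$. Chebyshev's inequality proves (a).

(b) Apply (a) with $u_n=b(n/k)+x\sigma(n/k)$ and use (2.1). This gives the convergence of the third coordinate. It also shows that the empirical law $\mu_n$ of $y_i=Y_i/\sigma(n/k)$ converges weakly, in probability, to the GPD $H_\gamma$ on $[0,\infty)$.

If $\gamma<0$, then $y_1\to-1/\gamma$ in probability, because $V_{n,n}\le x^*$. If $\gamma\ge0$, then $y_1\to\infty$. In that case we also have the Potter-type bound $b(t/x)-b(t)\le C\sigma(t)x^{-\gamma-1}$ for $0<x\le1$ and large $t$. For $0<\eta<1/(1+\gamma)$ it yields

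$$\frac nk\,E\Big(\frac{(V_0-b(n/k))^+}{\sigma(n/k)}\Big)^\eta\le C,\qquad\text{so that}\quad\int y^\eta\,\mu_n(dy)=O_P(1).$$

Consequently $\psi(\theta,\mu_n)\to\psi(\theta,H_\gamma)$ in probability for every $\theta>\min(\gamma,0)$.

Under $H_\gamma$, the variable $\ell_\gamma(y)$ is standard exponential, so $\psi(\gamma,H_\gamma)=0$. By Lemma 4 below, $\psi(\cdot,H_\gamma)$ is strictly decreasing, and so is $\psi(\cdot,\mu_n)$ with probability tending to one. For $\gamma>0$, evaluating at $\gamma\pm\varepsilon$ shows that there is a unique root $\hat\theta$ and that $\hat\theta\to\gamma$ in probability.

For $\gamma\le0$, we still have $\psi(\gamma+\varepsilon,\mu_n)<0$ with probability tending to one. At the left end of the domain,

$$\lim_{\theta\downarrow-1/y_1}\psi(\theta,\mu_n)\ge1-\mu_n\{y_1\}-\frac1{1-r}\xrightarrow{P}\frac{-r}{1-r}>0.$$

Since $-1/y_1\to\gamma$, the same conclusion follows.

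Under $\mu_n$, the law of $\ell_{\hat\theta}(y)$ therefore converges to the standard exponential law. The function $s\mapsto\int\exp(r\ell_{\hat\theta}/s)\,d\mu_n$ is increasing and converges in probability to $1/(1-r/s)$. The second equation in (2.2) now forces $\hat\sigma_{LME}/\sigma(n/k)\to1$. Hence $\hat\gamma_{LME}\to\gamma$. ∎

For $\gamma>0$ this proof uses only $\rho_m\to0$ and no rate. It therefore contains the theorem of [20].

The monotonicity used above is due to Zhang ([29], Theorem 2.1) in the case of empirical laws. We need it for general laws.

**Lemma 4.** *Let $\mu$ be a law on $[0,\infty)$ with at least two positive support points. Then $\psi(\cdot,\mu)$ is strictly decreasing on the set of $\theta$ for which $\ell_\theta$ is $\mu$-a.e. defined and integrable.*

*Proof.* For $\theta<\theta'$, let $f$ and $g$ be $\ell_\theta$ and $\ell_{\theta'}$ divided by their means. The derivative $d\ell_{\theta'}/d\ell_\theta=(1+\theta y)/(1+\theta'y)$ is strictly decreasing, and hence so is $g/f$. Thus $f-g$ changes sign once, from negative to positive, at some $y^*>0$. With $\Phi(z)=e^{rz}$,

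$$\Phi(f)-\Phi(g)\ge\Phi'(g)(f-g)\ge\Phi'(g(y^*))(f-g),$$

and the first inequality is strict where $f\ne g$. Integrate with respect to $\mu$. ∎

## 4 Asymptotic normality

In this section we assume in addition that

$$\{X_t\}\text{ is a causal ARMA process, or }F\text{ is Hölder continuous and }\kappa\ge\kappa_0. \tag{A.4}$$

The constant $\kappa_0$ depends only on $\gamma$, $\delta$ and the Hölder exponent; it is given in the proof of Lemma 6. ARMA processes need no smoothness assumption, because they generate the required smoothness themselves. To show this we use the classical device of extracting a Bernoulli part from a distribution (see [1]).

**Lemma 5.** *If a causal ARMA process has infinitely many non-zero coefficients $c_j$, then $F$ is Hölder continuous.*

*Proof.* For large $j$, the coefficients satisfy a linear recurrence of some order $d\ge1$ whose last coefficient is non-zero. Solving it backwards gives $|c_j|\le C_1\max(|c_{j+1}|,\dots,|c_{j+d}|)$. By considering the last $j$ with $|c_j|>\varepsilon$, we see that $(\varepsilon/C_1,\varepsilon]$ contains the modulus of a coefficient for every small $\varepsilon$. For small $\tau$ we can thus choose distinct indices $j_1,j_2,\dots$ with $\tau^i/C_1<|c_{j_i}|\le\tau^i$.

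The law of $Z_0$ charges two disjoint compact intervals. So we can represent $Z_{-j_i}=Z_i'+W_i\Gamma_i$, where $W_i$ is a fair Bernoulli variable independent of $(Z_i',\Gamma_i)$. Here $\Gamma_i\in\{0\}\cup[g,1/g]$ and $P(\Gamma_i\ne0)=q$, for some $g,q>0$ not depending on $\tau$.

Condition on everything except those $W_i$, $i\le N$, for which $\Gamma_i\ne0$. Two configurations of these that first differ at $i$ give values of $X_0$ at distance at least

$$\frac{g\tau^i}{C_1}-\frac{\tau^{i+1}}{g(1-\tau)}>\tau^{N+1},$$

provided $\tau$ is small enough. Hence $X_0$ falls in a given interval of length $\tau^{N+1}$ with probability at most $E\,2^{-\#\{i\le N:\Gamma_i\ne0\}}=(1-q/2)^N$. ∎

Let $\{U_t'\}$ be iid uniform variables independent of the innovations, and enlarge $\mathcal F_t$ by $\{U_s'\}_{s\le t}$. Put

$$U_t=\bar F(V_t)+U_t'\big(F(V_t)-F(V_t-)\big),\qquad I_t(p)=\mathbf 1\{U_t\le p\}.$$

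Then $U_t$ is uniform and $V_t=b(1/U_t)$ almost surely.

**Lemma 6.** *Assume (A.4). For all small $p$ and all $m\ge0$,*

$$\big\|E(I_0(p)\mid\mathcal F_{-m})-p\big\|_2\le C(1+m)^{-8}\sqrt p. \tag{4.1}$$

*Moreover, $I_0(p)$ is within $C(1+m)^{-8}$ in $L^2$ of a function of $(Z_t,U_t')_{-m<t\le0}$.*

*Proof.* For a finite moving average both claims are immediate. Otherwise $F$ is Hölder continuous of some order $\eta$, and $I_0(p)=\mathbf 1\{V_0>u\}$ almost surely for $u=b(1/p)$. Let $\tilde I=\mathbf 1\{\varphi(A_m)>u\}$ and $a=\min(\eta,\delta)/4$. Then

$$P(I_0(p)\ne\tilde I)\le P(|V_0-u|\le\sqrt{\rho_m})+P(|R_m|>\sqrt{\rho_m})\le C\rho_m^{2a}.$$

As $\tilde I$ is independent of $\mathcal F_{-m}$, we get $\operatorname{Var}Q_m\le C\rho_m^{2a}$. Combining this with (3.2),

$$\operatorname{Var}Q_m\le Cp\rho_m^K+C\min(p^2,\rho_m^{2a})\le Cp\,(\rho_m^K+\rho_m^a).$$

Choose $K=\delta$ if $\gamma\ge0$ and $K=1/(2|\gamma|)$ otherwise. Both claims follow once $\kappa\ge\kappa_0:=16/\min(K,a)$. For ARMA processes $\kappa$ can be taken arbitrarily large. ∎

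The next proof uses the decomposition into martingale projections (see Wu 2005, [28]).

**Lemma 7.** *Assume (A.4). Let $p$ be small, let $J\subset\mathbb Z$ be finite, and let $0\le x<y\le1$. Put $\lambda=|J|p$, $\Delta=y-x$ and $S=\sum_{t\in J}(I_t(py)-I_t(px)-p\Delta)$. Then*

$$ES^2\le C\lambda,\qquad E|S|^3\le C\Delta^{1/4}\big(\lambda^{3/2}\Delta+\lambda\big).$$

*Proof.* Let $f_t=I_t(py)-I_t(px)$ and $D_{t,j}=E(f_t\mid\mathcal F_{t-j})-E(f_t\mid\mathcal F_{t-j-1})$. Then $S=\sum_{j\ge0}M_j$, where $M_j=\sum_{t\in J}D_{t,j}$ is a sum of martingale differences. By (4.1),

$$\|M_j\|_2\le C\sqrt\lambda\,\min\big(\sqrt\Delta,(1+j)^{-8}\big)\le C\sqrt\lambda\,\Delta^{1/4}(1+j)^{-4}.$$

This proves the first bound. Since $0\le f_t\le1$,

$$\sum_{t\in J}E(D_{t,j}^2\mid\mathcal F_{t-j-1})\le\sum_{t\in J}E(f_t\mid\mathcal F_{t-j-1})=\lambda\Delta+\sum_{i>j}M_i.$$

Rosenthal's inequality ([14], Theorem 2.12) bounds $EM_j^4$, up to a constant, by the second moment of the left-hand side plus $\sum_tED_{t,j}^4$. The last sum is at most $\lambda$. Hence $\|M_j\|_4^2\le C(\lambda\Delta+\sqrt\lambda)$, and

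$$\|M_j\|_3^3\le\|M_j\|_2\|M_j\|_4^2\le C(1+j)^{-4}\Delta^{1/4}\big(\lambda^{3/2}\Delta+\lambda\big).$$

Take cube roots and sum over $j$. ∎

For $x,y\in[0,2]$ define the tail empirical process and the joint tail functions

$$e_n(x)=\frac1{\sqrt k}\sum_{t=1}^n\Big(I_t\Big(\frac{kx}n\Big)-\frac{kx}n\Big),\qquad\Lambda_{n,h}(x,y)=\frac nk\,P\Big(U_0\le\frac{kx}n,\ U_h\le\frac{ky}n\Big).$$

The $\Lambda_{n,h}$ are 1-Lipschitz in each argument. So every subsequence has a further subsequence along which

$$\Lambda_{n,h}\to\Lambda_h\qquad\text{for all }h\in\mathbb Z. \tag{4.2}$$

**Theorem 2.** *Let the Basic Assumptions and (A.4) hold, let $0\le\nu<1/2$, and let $n,k,n/k\to\infty$. Along any sequence satisfying (4.2),*

$$x^{-\nu}e_n(x)\xrightarrow{D}x^{-\nu}e(x)\qquad\text{in }\ell^\infty(0,2],$$

*where $e$ is a continuous centered Gaussian process with covariance $\sum_{h\in\mathbb Z}\Lambda_h(x,y)$.*

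*Proof.* By (4.1), $(n/k)|\operatorname{Cov}(I_0(kx/n),I_h(ky/n))|\le C(1+|h|)^{-8}$. Dominated convergence shows that the covariances of $e_n$ converge to the stated limit.

For the finite-dimensional distributions, cut $\{1,\dots,n\}$ into blocks of length $\lfloor\sqrt n\rfloor$. Delete the incomplete block and the first $m=\lceil n^{1/4}\rceil$ points of every block. This removes $o(n)$ points, so by Lemma 7 it changes $e_n(x)$ by $o(1)$ in $L^2$.

Next replace each remaining block sum by its conditional expectation given the pairs $(Z_t,U_t')$ of the full block. By Lemma 6, the total $L^2$ error is $O(nm^{-8})=o(1)$. The new block sums are independent. By Lemma 7 and Jensen's inequality, their third absolute moments, after division by $k^{3/2}$, add up to $O(n^{-1/4}+k^{-1/2})$. Lyapunov's theorem and the Cramér–Wold device apply.

For tightness, let $\lambda=np\ge1$ and $G(x)=\lambda^{-1/2}\sum_{t=1}^n(I_t(px)-px)$, $0\le x\le1$. Fix $\varepsilon\in(0,1]$ and take an equidistant grid with mesh between $\varepsilon\lambda^{-1/2}/2$ and $\varepsilon\lambda^{-1/2}$. For grid points $x,y$, Lemma 7 gives

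$$E|G(y)-G(x)|^3\le C\varepsilon^{-1}|y-x|^{5/4}.$$

By [5], Theorem 12.2, the oscillation of $G$ over the grid points of an interval of length $\eta$ exceeds $z$ with probability at most $C\varepsilon^{-1}z^{-3}\eta^{5/4}$. Between neighboring grid points $x'\le x\le x''$, monotonicity gives $G(x')-\varepsilon\le G(x)\le G(x'')+\varepsilon$. Taking $p=2k/n$ and summing over $O(1/\eta)$ intervals proves that $e_n$ is asymptotically equicontinuous. This settles the case $\nu=0$.

Taking instead $\varepsilon=1$ and $p=ky/n$ gives

$$E\sup_{x\le y}|e_n(x)|\le C\sqrt y$$

when $ky\ge1$. For $ky<1$ the left-hand side is at most $2\sqrt k\,y\le2\sqrt y$. Summation over dyadic intervals yields $E\sup_{x\le y}x^{-\nu}|e_n(x)|\le Cy^{1/2-\nu}$, and the same bound passes to $e$. The weighted convergence follows. ∎

For regularly varying innovations and $V_t=|X_t|$, (4.2) holds along the full sequence, with $\Lambda_h(x,y)=\sum_j\min(w_jx,w_{j+h}y)$ for $h\ge0$, where $w_j=|c_j|^{1/\gamma}/\sum_i|c_i|^{1/\gamma}$ ([21], (2.3)). Section 5 identifies the limit for $\gamma\le0$.

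In general, subsequences cannot be avoided, because of the cancellation phenomenon of Jacobsen et al. (2009, [15]). Take $X_t=Z_t+\frac12Z_{t-1}+\frac12Z_{t-2}$ with positive innovations and $P(Z_0>z)=z^{-1}(1+0.1\cos(\pi\log_2z))$ for large $z$. Then

$$\bar F(u)\sim P(Z_0>u)+2P(Z_0>2u)=2/u,$$

so our theorems apply although the innovations are not regularly varying. But $P(X_0>u,X_2>u)\sim P(Z_0>2u)$, so $\Lambda_{n,2}(1,1)$ oscillates.

For the estimators we need the usual condition that the bias is negligible. With $h_\gamma(x)=(x^{-\gamma}-1)/\gamma$, we assume that for some $a_n>0$ and $b_n$,

$$\sqrt k\,\sup_{0<x\le2}x^{\gamma+1/2}\Big|\frac{b(n/(kx))-b_n}{a_n}-h_\gamma(x)\Big|\to0. \tag{A.5}$$

This again involves only the marginal distribution. It follows from the standard second-order condition with $\sqrt kA(n/k)\to0$ ([13], Corollary 2.3.7).

**Theorem 3.** *Assume the conditions of Theorem 2 and (A.5), and let $\gamma>-1/2$ and $r<0$. Put $e^\circ(x)=e(x)-xe(1)$ and*

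$$\Delta_1=\int_0^1\frac{e^\circ(x)}x\,dx,\qquad\Delta_2=r\int_0^1\frac{e^\circ(x)}{x^{1+r}}\,dx,\qquad\Delta_3=\frac{1-r+\gamma}{r^2}\big((1-r)^2\Delta_2-r\Delta_1\big).$$

*Along any sequence satisfying (4.2),*

$$\sqrt k\begin{pmatrix}\hat\gamma_{LME}-\gamma\\ \hat\sigma_{LME}/a_n-1\end{pmatrix}\xrightarrow{D}\begin{pmatrix}\Delta_3+\gamma\Delta_1\\ \Delta_1-\Delta_3+\gamma e(1)\end{pmatrix}.$$

*In particular, the left-hand side is bounded in probability along the full sequence.*

*Proof.* Let $\xi_1\le\xi_2\le\dots$ be the ordered values of $nU_t/k$. Put $\xi=\xi_{k+1}$ and $x_i=\xi_i/\xi$ for $i\le k$. Theorem 2 gives $\sqrt k(\xi-1)=-e_n(1)+o_P(1)$. For $x<1$, the empirical distribution function of the $x_i$ equals $\xi x+k^{-1/2}e_n(\xi x)$. Integration by parts shows that, jointly with $e_n$,

$$\Delta_{n,1}:=\frac1{\sqrt k}\sum_{i=1}^k(-\log x_i-1)\xrightarrow{D}\Delta_1,\qquad\Delta_{n,2}:=\frac1{\sqrt k}\sum_{i=1}^k\Big(x_i^{-r}-\frac1{1-r}\Big)\xrightarrow{D}\Delta_2.$$

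Since the $U_t$ are uniform, Markov's inequality gives $1/x_1=O_P(k)$ and $k^{-1}\sum_ix_i^{-3/4}=O_P(1)$. Thus $k^{-1}\sum_if(x_i)\to\int_0^1f$ in probability for every continuous $f$ on $(0,1]$ with $f(x)=O(x^{-1/2})$.

All remainders below are uniform in $i$. By (A.5),

$$Y_i=a_n\xi^{-\gamma}\big[h_\gamma(x_i)+d_n+o_P(k^{-1/2})\,x_i^{-\gamma-1/2}\big],$$

where $d_n=o_P(k^{-1/2})$ is the error at the threshold. The identity $1=x^{-\gamma}-\gamma h_\gamma(x)$ lets us write $Y_i=\tilde a_ny_i$ with

$$\tilde a_n=a_n\xi^{-\gamma}(1-\gamma d_n),\qquad y_i=h_\gamma(x_i)+o_P(k^{-1/2})\,x_i^{-\gamma-1/2}.$$

We solve (2.2) for the $y_i$. Let $\theta=\gamma+t/\sqrt k$ with $t$ in a bounded set. Because $\gamma>-1/2$, we have $x^\gamma h_\gamma(x)\le Cx^{-\eta}$ for some $\eta\in(0,1/2)$. Hence $k^{-1/2}x^\gamma h_\gamma(x)=o_P(1)$ and $1+\theta h_\gamma(x)=x^{-\gamma}(1+o_P(1))$, uniformly on $[x_1,1]$. From

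$$\ell_\theta(h_\gamma(x))=\int_x^1\frac{dz}{z\big(1+tk^{-1/2}z^\gamma h_\gamma(z)\big)}$$

we obtain

$$\ell_\theta(y_i)=-\log x_i-\frac{t\,g(x_i)}{\sqrt k}+o_P(k^{-1/2})\,x_i^{-1/2},\qquad g(x)=\int_x^1z^{\gamma-1}h_\gamma(z)\,dz.$$

Here $g(x)\le Cx^{-\eta}$, and $\int_0^1x^ag(x)\,dx=(1+a)^{-2}(1+a+\gamma)^{-1}$ for $a\ge0$.

The first equation in (2.2) therefore gives $s=1+w/\sqrt k$ with $w=\Delta_{n,1}-t/(1+\gamma)+o_P(1)$. Let $\mu_n$ be the empirical law of the $y_i$. Expanding the exponential in the second equation,

$$\begin{aligned}\sqrt k\,\psi(\theta,\mu_n)&=\Delta_{n,2}-\frac r{(1-r)^2}\Big(\frac t{1-r+\gamma}+w\Big)+o_P(1)\\&=\Delta_{n,2}-\frac{r\Delta_{n,1}}{(1-r)^2}-\frac{r^2t}{(1-r)^2(1+\gamma)(1-r+\gamma)}+o_P(1),\end{aligned}$$

uniformly for bounded $t$. By Lemma 4, the root $\hat t$ is bounded in probability and differs by $o_P(1)$ from the zero of this affine function. So $(\hat t,\hat w)$ converges in distribution to $((1+\gamma)\Delta_3,\ \Delta_1-\Delta_3)$, jointly with $e_n$. Finally,

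$$\sqrt k(\hat\gamma_{LME}-\gamma)=\hat t+\gamma\hat w+o_P(1),\qquad\sqrt k\Big(\frac{\hat\sigma_{LME}}{a_n}-1\Big)=\hat w+\gamma e_n(1)+o_P(1).\qquad∎$$

## 5 Absence of clustering for light and short tails

Now let $V_t=X_t$ and $\gamma\le0$. Call a finite non-empty set $S$ of lags *leading* for the sequence $c=\{c_j\}$ if $c_i>0$ and $c_i\ge c_j$ for all $i\in S$ and $j\notin S$.

**Theorem 4.** *Let the Basic Assumptions hold with $V_t=X_t$ and $\gamma\le0$. Assume one of the following:*

(i) *$\sigma^*(u)\to0$, and $c_0Z_0$ has no atom at its right endpoint;*

(ii) *$x^*=\infty$, and neither $c$ nor $-c$ has two distinct leading sets that are translates of each other.*

*Then $P(X_h>u\mid X_0>u)\to0$ for every $h\ne0$, and*

$$P\Big(\max_{1\le t\le n}X_t\le b(n)+x\sigma(n)\Big)\to G_\gamma(x),\qquad1+\gamma x>0.$$

*If (A.4) holds, Theorem 2 holds along the full sequence and $e$ is a standard Brownian motion. Under the conditions of Theorem 3,*

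$$\sqrt k(\hat\gamma_{LME}-\gamma)\xrightarrow{D}N\Big(0,\ \gamma^2+\frac{(1-r+\gamma)^2}{1-2r}\Big),$$

*exactly as for independent data.*

If the non-zero coefficients are distinct, each of $c$ and $-c$ has at most one leading set of each size. Also, $\sigma^*(u)\to0$ whenever $x^*<\infty$. So the theorem covers **every continuous innovation law satisfying the Basic Assumptions with $\gamma\le0$, as soon as the non-zero coefficients are distinct**.

Neither restriction can simply be removed. Chernick's uniform autoregression ([8]) has discrete innovations and extremal index less than one. The process $Z_t+Z_{t-1}$ with lognormal innovations has extremal index $1/2$ ([9]).

*Proof.* By stationarity we may assume $h\ge1$.

Under (i), given $\varepsilon>0$, choose $M$ and $\eta>0$ with $P(c_0Z_0>M)\le\varepsilon$ and $P(c_0Z_0>M+\eta)>0$. Since $Z_h$ is independent of $X_0$ and of $X_h-c_0Z_h$,

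$$P(X_0>u,X_h>u)\le\varepsilon p+P(X_h-c_0Z_h>u-M)\le\varepsilon p+\frac{\bar F(u+\eta)}{P(c_0Z_0>M+\eta)}.$$

The last term is $o(p)$, because $\eta/\sigma^*(u)\to\infty$.

Under (ii) we have $\gamma=0$. Put $c_j=0$ for $j<0$. If $c_i>c_j$, exchanging $Z_{-i}$ and $Z_{-j}$ preserves the law of the innovations and adds $(c_i-c_j)(Z_{-j}-Z_{-i})$ to $X_0$. Thus, for every $\eta>0$,

$$P(X_0>u,\ Z_{-j}-Z_{-i}>\eta u)\le\bar F\big(u+(c_i-c_j)\eta u\big)=o(p). \tag{5.1}$$

Suppose that $B=\{X_0>u,X_h>u\}$ has probability at least $\varepsilon p$ along a sequence $u\to\infty$, and condition on $B$. If $c_j=0$, then $Z_{-j}$ is independent of $X_0$, so $Z_{-j}/u\to0$ in probability. If $c_j\ne0$, then $(c_jZ_{-j})^+/u$ is tight by (3.1), and $(c_jZ_{-j})^-/u\to0$ by (5.1) applied to the indices $j$ and $-1$.

Along a subsequence, $(Z_{-j}/u)_{j\in\mathbb Z}$ therefore converges in law to a random sequence $\zeta$. On $B$ we have $A_m/u\ge1-R_m^*/u$, so (3.1) with $m$ large shows that $P(\zeta\ne0)>0$. Almost surely,

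$$c_j=0\ \Rightarrow\ \zeta_j=0,\qquad\qquad c_i>c_j\ \Rightarrow\ \zeta_i\ge\zeta_j. \tag{5.2}$$

Since $X_h=\sum_jc_{j+h}Z_{-j}$, (5.2) also holds with $c$ replaced by $\{c_{j+h}\}$.

Fix a realization $\zeta\ne0$ with these properties. After changing the signs of both $c$ and $\zeta$ if necessary, $S=\{j:\zeta_j>0\}$ is non-empty. By (5.2), each of the sets $S$ and $S+h$ lies in $\{j:c_j>0\}$ and contains, with any lag, all lags with a larger coefficient. If $S$ is finite, both sets are leading, contrary to (ii). If $S$ is infinite, both equal $\{j:c_j>0\}$, because $c_j\to0$. This is impossible for a set that is bounded below. The first claim follows.

For the maxima we follow Leadbetter's blocking argument ([19], Chapter 3). Let $u=b(n)+x\sigma(n)$, so that $np\to\tau:=\bar H_\gamma(x)$, and cut the sample into a fixed number $N$ of blocks. Discard the first $\lceil p^{-\beta}\rceil=o(n)$ points of each block, and replace the exceedance events by those of Lemma 3. This changes probabilities by $o(1)$ and makes the blocks independent.

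By the first claim, (3.2) and (3.4),

$$\sum_{1\le h\le n/N}P(X_0>u,X_h>u)\le\frac{Cnp^2}N+o(p).$$

Bonferroni's inequalities show that a block contains an exceedance with probability $\tau/N+O(N^{-2})+o(1)$. Letting $n\to\infty$ and then $N\to\infty$ gives the limit $e^{-\tau}=G_\gamma(x)$.

Finally, $\Lambda_{n,h}\to0$ for $h\ne0$, and $\Lambda_{n,0}(x,y)=\min(x,y)$. For Brownian motion, $\Delta_1$ and $\Delta_3$ are uncorrelated, with variances $1$ and $(1-r+\gamma)^2/(1-2r)$. ∎

## 6 Sharpness of the rate condition

For $\gamma>0$, Theorem 1 needs only summability of $|c_j|^\delta$. For $\gamma=0$ we assumed an arbitrarily slow polynomial rate. We now show that no slower rate is enough.

**Theorem 5.** *Let $\delta\in(0,1]$, and let $\varepsilon_m>0$ tend to zero. There is a linear process with innovations uniform on $\{-1,0\}$ and $\rho_m=O(m^{-\varepsilon_m})$, whose marginal distribution satisfies (1.1) with $\gamma=0$, such that along a sequence of sample sizes $n$ and thresholds $u\to x^*$,*

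$$n\bar F(u)\to\infty\qquad\text{but}\qquad P\Big(\max_{1\le t\le n}X_t>u\Big)\to0.$$

*Proof. Step 1: the marginal distribution.* Put $a=\delta/2$. Let $\mu:[0,\infty)\to[1,\infty)$ satisfy $\mu(0)=1$ and $\mu(t)\to\infty$, and let $\log\mu$ be $a$-Lipschitz. Define $t_i$ by $\int_0^{t_i}\mu=i$, and put $d_i=e^{-t_i}$ for $i\ge0$. Note that $t_{i+1}-t_i\le\min(1,C/\mu(t_i))$.

The coefficients $c_j$ will be a permutation of the $d_i$. With $W_j=-Z_{-j}$, we have $-X_0=S:=\sum_jc_jW_j$ and $x^*=0$.

We use exponential tilting, as Davis & Resnick did in [10]. For large $\lambda$, let $P_\lambda$ have density proportional to $e^{-\lambda S}$. Under $P_\lambda$ the $W_j$ are independent Bernoulli variables with means $\pi(\lambda c_j)$, where $\pi(x)=1/(1+e^x)$. Put

$$s=E_\lambda S,\qquad T=\lambda(S-s),\qquad L=Ee^{-T},\qquad M=\mu(\log\lambda).$$

As $\lambda\to\infty$, $s$ decreases continuously to zero.

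For $l\in\mathbb Z$, the interval $[e^l,e^{l+1})$ contains at most $CMe^{a|l|}$ of the points $\lambda c_j$. For fixed $l$ and large $\lambda$, it contains at least a constant multiple of $M$. Hence $\tau^2:=\operatorname{Var}_\lambda T$ is of order $M$, and the third absolute moments of the summands of $T$ add up to $O(M)$. So $T/\tau$ is asymptotically standard normal under $P_\lambda$.

For fixed $A\ge1$, keeping only the factors with $\lambda c_j\in[1/(eA),1/A]$ gives

$$|E_\lambda e^{i\omega T}|\le e^{-c(A)M\omega^2},\qquad|\omega|\le A.$$

Let $f$ be continuous and integrable, with compactly supported Fourier transform. Fourier inversion and dominated convergence show that $\tau E_\lambda f(T)\to(2\pi)^{-1/2}\int f$, and that $\tau E_\lambda f(T-y)$ is bounded uniformly in $y$. As in the usual proof of the local limit theorem ([6], Chapter 10), both statements extend to indicators of bounded intervals. Therefore, for fixed $x$,

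$$\bar F(-s+x/\lambda)=L\,E_\lambda\big[e^T\mathbf 1\{T<-x\}\big]\sim\frac{Le^{-x}}{\tau\sqrt{2\pi}}. \tag{6.1}$$

This proves (1.1) with $\gamma=0$.

The constant $L$ is the product of the factors $\min_xE\exp(-x(W_j-\pi(\lambda c_j)))$. Each is at most one, and those with $\lambda c_j\in[1,e)$ are bounded away from one. Writing $p_0=\bar F(-s)$, we conclude that

$$L\le C\sqrt M\,p_0,\qquad p_0\le L\le e^{-cM}. \tag{6.2}$$

*Step 2: the coefficients.* We construct $\mu$ in stages $q=1,2,\dots$. Stage $q$ begins with $\mu=q$. Keep this value up to a point $t_D$, where $D$ is so large that

$$D\le2q\,t_D\qquad\text{and}\qquad\varepsilon_m\le\frac1{36q}\quad\text{for all }m\ge D.$$

Then let $\log\mu$ rise with slope $a$ until $\mu=M:=2^{12D}$, and call this point $\log\lambda$. Let it fall with slope $-a$ until $\mu=q+1$, where the next stage begins.

Let $D'$ be the first index with $t_{D'}\ge\log\lambda+\log M$. If $D$ is large enough, $t_{D'}$ lies in the falling part and $D'\le D+2M/a\le e^{9D}$. At the lags $D,\dots,D'$, place the numbers $d_D,\dots,d_{D'}$ in the unimodal order

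$$\dots,\ d_{D+3},\ d_{D+1},\ d_D,\ d_{D+2},\ d_{D+4},\ \dots$$

Outside these stretches put $c_j=d_j$.

Since $\mu(t)\le e^{at}$, we have $\sum_{i\ge m}d_i^\delta\le Ce^{-at_m}\le C/m$. So $\rho_m\le Cm^{-1/\delta}$ outside the rearranged stretches. For $D\le m\le D'$,

$$\rho_m\le Ce^{-t_D/2}\le Ce^{-D/(4q)}\le Cm^{-1/(36q)}\le Cm^{-\varepsilon_m}.$$

*Step 3: upcrossings are rare.* Fix a late stage and put $X_t'=\sum_{j=D}^{D'}c_jZ_{t-j}$, so that $X_t'\ge X_t$. We have

$$\lambda\sum_{j>D'}c_j\le C\lambda e^{-t_{D'}}\mu(t_{D'})\le C.$$

On the event $W_0=\dots=W_{D-1}=0$, which has probability $2^{-D}$, it follows that $X_0\ge X_0'-C/\lambda$. Thus for every event $B$ determined by $\{W_j\}_{j\ge D}$, (6.1) and (6.2) give

$$P(X_0'>-s,\ B)\le2^DP(T<C,\ B)\le C2^Dp_0\min\big(1,\sqrt M\,P_\lambda(B)\big). \tag{6.3}$$

Let $y_j=\lambda c_j$ and $\Gamma=\lambda(X_0'-X_{-1}')$. The end values $y_D$ and $y_{D'}$ are at most $e/M$. Hence

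$$\Gamma=\sum_{j=D+1}^{D'}(y_{j-1}-y_j)W_j+O(1/M).$$

Neighboring coefficients differ in rank by at most two. Put $\mu_l=\mu(\log\lambda-l)\ge Me^{-a|l|}$. There are at most $C\mu_l$ indices with $y_j\in[e^l,e^{l+1})$, and for these $|y_j-y_{j-1}|\le Ce^l/\mu_l$ and $y_{j-1}\ge e^{l-2}$. Therefore

$$\Sigma:=\sum_{j=D+1}^{D'}(y_j-y_{j-1})^2e^{-\min(y_j,y_{j-1})}\le\frac CM\sum_{l\in\mathbb Z}e^{2l+a|l|}\exp(-e^{l-2})\le\frac CM.$$

Under $P_\lambda$, the sum in $\Gamma$ has variance at most $\Sigma$. Since $|\pi'(y)|\le e^{-y}$, its mean differs by at most $\Sigma$ from the telescoped integral $-\int_{y_D}^{y_{D'}}\pi(y)\,dy=O(1/M)$. So $E_\lambda\Gamma^2\le C/M$.

Now apply (6.3) to the whole space and to $B=\{|\Gamma|>M^{-1/6}\}$:

$$\int_0^1P\big(X_{-1}'\le-s+x/\lambda<X_0'\big)\,dx\le E\big[\min(|\Gamma|,1)\mathbf 1\{X_0'>-s\}\big]\le C2^DM^{-1/6}p_0=C2^{-D}p_0.$$

So there is a level $u\in[-s,-s+1/\lambda]$ with $P(X_{-1}'\le u<X_0')\le C2^{-D}p_0$. By (6.1), $\bar F(u)\ge cp_0$. With $n=\lceil2^{D/2}/p_0\rceil$ we get $n\bar F(u)\to\infty$ as $q\to\infty$, whereas

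$$P\Big(\max_{1\le t\le n}X_t>u\Big)\le P(X_0'>u)+nP(X_{-1}'\le u<X_0')\le C2^De^{-cM}+C2^{-D/2}\to0.\qquad∎$$

Sorting the coefficients of this process in decreasing order leaves the marginal distribution unchanged and restores (A.3). In the Gumbel domain, the validity of Theorem 1(a) thus depends on the order of the coefficients, which it never does for heavy tails.

## 7 Concluding remarks and outlook

For causal ARMA processes with a fractional moment, fitting a GPD requires the same assumptions as for independent data: a domain of attraction condition for consistency, and a bias condition for asymptotic normality. Both concern the marginal distribution of the observations. Theorems 1(a) and 2 do not refer to a particular estimator, so they can also serve as the starting point for other tail estimators. They do not say which innovations produce (A.2); for that, the tail calculations in [9], [10], [16] and [25] remain the source of examples.

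Several questions are left open. Theorem 5 shows sharpness for Theorem 1(a) when $\gamma=0$. We have not determined the behavior of $\hat\gamma_{LME}$ in that example, and we do not claim that $\kappa>-\gamma$ is necessary when $\gamma<0$. The constant $\kappa_0$ in (A.4) has not been optimized. Finally, condition (ii) of Theorem 4 excludes coefficients such as $(1,2,1)$. It would be interesting to know whether, for non-negative coefficients and an infinite endpoint, a unique largest coefficient already forces extremal index one throughout the Gumbel domain.

## References

1. Aizenman, M., Germinet, F., Klein, A., Warzel, S.: On Bernoulli decompositions for random variables, concentration bounds, and spectral localization. Probab. Theory Relat. Fields 143, 219–238 (2009)
2. Andrews, D.W.K.: Non-strong mixing autoregressive processes. J. Appl. Probab. 21, 930–934 (1984)
3. Bai, S., Zhang, T.: Tail adversarial stability for regularly varying linear processes and their extensions. arXiv:2205.00043
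4. Balkema, A.A., de Haan, L.: Residual life time at great age. Ann. Probab. 2, 792–804 (1974)
5. Billingsley, P.: Convergence of Probability Measures. Wiley (1968)
6. Breiman, L.: Probability. Addison-Wesley (1968)
7. Carl, D.L., Padoan, S.A., Rizzelli, S.: Accurate Bayesian inference for tail risk extrapolation in time series. arXiv:2510.14637
8. Chernick, M.R.: A limit theorem for the maximum of autoregressive processes with uniform marginal distributions. Ann. Probab. 9, 145–149 (1981)
9. Davis, R.A., Resnick, S.I.: Extremes of moving averages of random variables from the domain of attraction of the double exponential distribution. Stoch. Process. Appl. 30, 41–68 (1988)
10. Davis, R.A., Resnick, S.I.: Extremes of moving averages of random variables with finite endpoint. Ann. Probab. 19, 312–328 (1991)
11. Drees, H.: Weighted approximations of tail processes for β-mixing random variables. Ann. Appl. Probab. 10, 1274–1301 (2000)
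12. Drees, H.: Extreme quantile estimation for dependent data, with applications to finance. Bernoulli 9, 617–657 (2003)
13. de Haan, L., Ferreira, A.: Extreme Value Theory: An Introduction. Springer (2006)
14. Hall, P., Heyde, C.C.: Martingale Limit Theory and Its Application. Academic Press (1980)
15. Jacobsen, M., Mikosch, T., Rosiński, J., Samorodnitsky, G.: Inverse problems for regular variation of linear filters, a cancellation property for σ-finite measures and identification of stable laws. Ann. Appl. Probab. 19, 210–242 (2009)
16. Klüppelberg, C., Lindner, A.: Extreme value theory for moving average processes with light-tailed innovations. Bernoulli 11, 381–410 (2005)
17. Kulik, R., Soulier, P.: Heavy-Tailed Time Series. Springer (2020)
18. Kulik, R., Soulier, P., Wintenberger, O.: The tail empirical process of regularly varying functions of geometrically ergodic Markov chains. Stoch. Process. Appl. 129, 4209–4238 (2019)
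19. Leadbetter, M.R., Lindgren, G., Rootzén, H.: Extremes and Related Properties of Random Sequences and Processes. Springer (1983)
20. Martig, L., Hüsler, J.: On consistency of the likelihood moment estimators for a linear process with regularly varying innovations. arXiv:1507.03429
21. Martig, L., Hüsler, J.: Asymptotic normality of the likelihood moment estimators for a stationary linear process with heavy-tailed innovations. arXiv:1605.07854
22. Pickands, J.: Statistical inference using extreme order statistics. Ann. Statist. 3, 119–131 (1975)
23. Resnick, S., Stărică, C.: Consistency of Hill's estimator for dependent data. J. Appl. Probab. 32, 139–167 (1995)
24. Resnick, S., Stărică, C.: Asymptotic behavior of Hill's estimator for autoregressive data. Stoch. Models 13, 703–721 (1997)
25. Rootzén, H.: Extreme value theory for moving average processes. Ann. Probab. 14, 612–652 (1986)
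26. Rootzén, H.: Weak convergence of the tail empirical process for dependent sequences. Stoch. Process. Appl. 119, 468–490 (2009)
27. Scheffel, I., Oesting, M., Stupfler, G.: Central limit theory for Peaks-over-Threshold partial sums of long memory linear time series. arXiv:2506.20789
28. Wu, W.B.: Nonlinear system theory: another look at dependence. Proc. Natl. Acad. Sci. USA 102, 14150–14154 (2005)
29. Zhang, J.: Likelihood moment estimation for the generalized Pareto distribution. Aust. N. Z. J. Stat. 49, 69–77 (2007)
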